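# Existence of Compositional Distributions for Prunable Planar Composition Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive composition system need not have a compositional distribution. For the grammar $S\to SS\mid t$ there is none once the branching probability exceeds $1/2$. We prove that geometry removes this obstruction. Suppose that objects are rigid planar assemblies of non-overlapping parts of bounded size, in finitely many orientations, and that any branch can be cut back to a single part with only a local effect on types. Then a compositional distribution exists for every choice of observable measures, and object size has an exponential tail. A second theorem treats continuously varying parts and joint angles, provided that the angles have bounded conditional densities and that a part which can end any branch has positive probability. Existence can fail if overlap is allowed, if branches cannot be cut back, or if the plane is replaced by a space of high dimension.

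## 1 Introduction

A composition system describes an object as a tree of parts, each of which is again an object. Data tell us how often each type of object occurs. The formalism of Geman, Potter and Chi [9] asks for a distribution with these frequencies under which, given the type of an object, its parts are independent samples from the same distribution, conditioned to bind into that type. This is a fixed point equation, and it may have no solution. Since the frequencies are not ours to choose, Chi [5, §3.3] looked for conditions on the composition rules alone that guarantee one.

Two such conditions appear in [5], both for types of bounded arity. The first is that the objects of each type have bounded height, so that no type is fully recursive. The second, for finitely many nonterminal types, is that certain power series have open domains of convergence. This is verified there under hypotheses that force the number of objects to grow subexponentially with their size. Recursive branching systems with exponentially many objects remain untreated, and the simplest of them is a counterexample: a supercritical context-free grammar loses mass to infinite trees ([1], [5, Example 2]). Shape grammars such as Felzenszwalb's [7] assume subcritical branching, and let their parts overlap.

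In a picture, however, parts take up room. Does this fact restore existence? It rules out exponentially growing trees, but that is not enough. They are also ruled out in $\mathbb Z^{17}$, where existence still fails (Example 4). We show that in the plane the answer is yes, provided that branches can be cut back. The rules may otherwise be context-sensitive at any range, and there may be infinitely many types.

The closest earlier work on the underlying counting problem concerns polymers. The generating function of self-avoiding walks diverges at its radius of convergence, because a walk can be cut into two walks [12]. Cutting a tree gives less, since one must also record where the cut was made. For rooted lattice trees, Bovier, Fröhlich and Glaus [2] showed in this spirit that the *derivative* of the generating function diverges. The function itself stays finite in high dimensions [10, 8]. For freely jointed hard discs in the plane, divergence follows from the exact formula of Brydges and Imbrie [4]; see also [11]. A composition system has no exact formula, and its weights generally change when the root is moved. Our argument needs neither. It uses two familiar devices, a last-exit decomposition and a finite-size criterion in the manner of Simon [13]. The key observation is that, on average along a branch, there are few places where the severed piece could be attached.

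Definitions are collected in §2. The main theorem is in §3, with examples showing the role of its hypotheses. Continuous attributes are treated in §4 and the Gibbs form in §5. The inequality behind all the results is proved in the Appendix. We do not address uniqueness for given observable measures, and we do not settle dimension three.

## 2 Definitions and Notations

We follow the notation of [5].

**Definition 1.** A *composition system* consists of a countable set $T$ of terminals, a countable set $N$ of labels, and, for each $l\in N$, a binding function $B_l$ and a set $\mathcal S_l$ of allowed values. The set $\Omega$ of *objects* is the smallest set of ordered trees that contains $T$ and contains $l(\alpha^*)$ whenever $\alpha^*=\alpha_1\cdots\alpha_k$ is a non-empty string of objects with $B_l(\alpha^*)\in\mathcal S_l$.

The *type* of $l(\alpha^*)$ is $(l,B_l(\alpha^*))$, and a terminal is its own type. Let $\mathcal T$ be the set of types of objects, and $\Omega_t$ the set of objects of type $t$. Write $|\omega|$ for the number of nodes of $\omega$, $\omega(v)$ for the subtree at a node $v$, and $f(t;\omega)$ for the number of subtrees of type $t$. Put

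$$f(\omega)=\{f(t;\omega)\}_{t\in\mathcal T},\qquad Z^{f(\omega)}=\prod_{t\in\mathcal T}Z_t^{f(t;\omega)},\qquad P^*(\alpha^*)=\prod_iP(\alpha_i).$$

**Definition 2.** An *observable measure* is a strictly positive probability $Q$ on $\mathcal T$. In [5] it is written $Q(l,b)=Q(l)Q_l(b)$. A probability $P$ on $\Omega$ is *compositional* for $Q$ if $P=Q$ on $T$ and

$$P(l(\alpha^*))=Q(t)\,\frac{P^*(\alpha^*)}{\sum_{l(\beta^*)\in\Omega_t}P^*(\beta^*)},\qquad l(\alpha^*)\in\Omega_t. \tag{2.1}$$

Equivalently, $P(\omega)=Z^{f(\omega)}$ for some positive $Z$ with $Z=Q$ on $T$, and $P(\Omega_t)=Q(t)$ for every $t$ [5, (3.5)–(3.6)].

The *skeleton* of an object $\omega\notin T$ is the tree of its nonterminal nodes. A vertex of a rooted tree is *inner* if it is neither the root nor a leaf.

**Definition 3.** A composition system is *planar* if there are constants $m,D\ge1$, a finite group $\Gamma$ of orthogonal maps of $\mathbb R^2$, and, for each object $\omega\notin T$, a *drawing* $x_\omega$ of its skeleton in $\mathbb R^2$ with the root at the origin, such that the following hold.

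- **P1 (bounded parts).** Every node has at most $m$ daughters, and adjacent skeleton nodes are drawn at most $D$ apart.
- **P2 (no overlap).** Distinct skeleton nodes are drawn at least $1$ apart.
- **P3 (rigidity).** For each skeleton node $v$ there is $g_v\in\Gamma$ such that $x_\omega=x_\omega(v)+g_v\,x_{\omega(v)}$ on the skeleton of $\omega(v)$.

**Definition 4.** A planar system is *prunable* if, for every object $\omega$ and every inner node $v$ of its skeleton, one can replace $\omega(v)$ by an object with exactly one nonterminal node so that the result $\omega^v$ is an object and the following hold.

- **P4.** The drawing of $\omega^v$ is the restriction of $x_\omega$.
- **P5.** As $\omega$ and $v$ vary, $f(\omega)-f(\omega^v)-f(\omega(v))$ takes finitely many values.

**Remark 1.**

1. None of these conditions involves $Q$.
2. If $\mathcal T$ is finite, P5 holds whenever the type of an object is determined by its top few levels. Whether a tree is an object at all may still depend on the whole tree.

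The main estimate concerns drawings only.

**Definition 5.** A *figure* is a finite rooted tree $\tau$ whose vertices are points of $\mathbb R^2$, with the root at the origin, distinct vertices at least $1$ apart, and adjacent vertices at most $D$ apart. Figures carry the Borel structure given by the coordinates of their vertices. Let $n(\tau)$ be the number of vertices. For a vertex $v$, let $\tau^v$ be $\tau$ with the strict descendants of $v$ deleted. Let $\tau_v$ be the subtree at $v$, translated by $-v$.

A finite measure $\mu$ on figures is *$K$-submultiplicative* if, for every Borel $G\ge0$,

$$\int\sum_{v\text{ inner in }\tau}G(\tau^v,v,\tau_v)\,\mu(d\tau)\ \le\ K\iint\sum_{v\in\beta}G(\beta,v,\alpha)\,\mu(d\beta)\,\mu(d\alpha). \tag{2.2}$$

## 3 Existence of Compositional Distributions in the Plane

**Theorem 1.** *A prunable planar composition system has a compositional distribution for every observable measure $Q$. Moreover, every compositional distribution $P$ of such a system satisfies $\sum_\omega e^{\epsilon|\omega|}P(\omega)<\infty$ for some $\epsilon>0$.*

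Finite truncations of (2.1) always have solutions. The difficulty is to keep their mass from escaping to ever larger objects. The following proposition says that, in the plane, a bound on the total mass already prevents this.

**Proposition 1.** *Let $K,M>0$, and let $\mu$ be a $K$-submultiplicative measure of total mass at most $M$. Put $A=121D^2$, $r=\lceil32AKM\rceil$ and $\delta=1/(4A(3r)^{2r})$. Then*

$$\int e^{\delta(n(\tau)-1)}\,\mu(d\tau)\le2M.$$

The proof is in the Appendix. We first restate the bound for objects.

**Lemma 1.** *In a prunable planar system, let $w\ge0$ be a function on $\Omega$ with $\sum w\le M$ and*

$$w(\omega)\le K\,w(\omega^v)\,w(\omega(v)) \tag{3.1}$$

*for every $\omega$ and every inner node $v$ of its skeleton. Then $\sum e^{\epsilon|\omega|}w(\omega)\le6M$, where $\epsilon>0$ depends only on $K,M,m,D$ and $|\Gamma|$.*

**Proof.** Let $\mu$ put mass $w(\omega)$ on the figure $gx_\omega$, for each $\omega\notin T$ and $g\in\Gamma$. By P3 and P4, cutting this figure at $v$ gives the figures of the pairs $(\omega^v,g)$ and $(\omega(v),gg_v)$. These two pairs and $v$ determine $(\omega,g)$, so (3.1) implies (2.2). The mass of $\mu$ is at most $|\Gamma|M$. Proposition 1 gives

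$$\sum_{\omega\notin T}e^{\delta(n-1)}w(\omega)\le2M,$$

where $n$ is the size of the skeleton. Take $\epsilon=\delta/m$. Since $|\omega|\le mn+1$ and $e^{2\delta}\le2$, nonterminal objects contribute at most $4M$ to the sum in the lemma. Terminals contribute at most $2M$. □

**Proof of Theorem 1.** *Finite systems.* Choose finite sets $\Omega^1\subset\Omega^2\subset\cdots$ with union $\Omega$, each closed under taking subtrees and under $\omega\mapsto\omega^v$. This is possible because pruning and passing to a proper subtree both lower the number of nonterminal nodes.

As in [5, Appendix], define a minorant $L$ by $L=Q$ on $T$ and

$$L(l(\alpha^*))=Q(t)L^*(\alpha^*)/m,\qquad l(\alpha^*)\in\Omega_t.$$

If a measure $P$ has mass at most $1$, then the sum of $P^*$ over all strings of length at most $m$ is at most $m$. Induction on height therefore shows that $L$ has mass at most $1$.

Consider the non-empty compact convex set of measures $P$ on $\Omega^i$ with $P\ge L$ and mass at most $1$. Map $P$ to the measure that equals $Q$ on the terminals in $\Omega^i$ and is given elsewhere by the right side of (2.1), with the sum restricted to $\Omega_t\cap\Omega^i$. The denominators are positive and at most $m$, so this is a continuous map of the set into itself. By Brouwer's theorem it has a fixed point $P_i$, which we extend by zero to $\Omega$.

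For every type $t$ present in $\Omega^i$ we have $P_i(\Omega_t)=Q(t)$. On $\Omega^i$ we have $P_i(\omega)=Z_i^{f(\omega)}$, where $Z_{i,t}=Q(t)$ for terminals, and otherwise $Z_{i,t}$ is $Q(t)$ divided by the denominator for $t$. Fix an object $l(\alpha_t^*)$ of each nonterminal type $t$. Once this object lies in $\Omega^i$,

$$Q(t)/m\ \le\ Z_{i,t}\ \le\ 1/L^*(\alpha_t^*). \tag{3.2}$$

*A uniform tail bound.* For $\omega\in\Omega^i$,

$$\frac{P_i(\omega)}{P_i(\omega^v)P_i(\omega(v))}=Z_i^{\,f(\omega)-f(\omega^v)-f(\omega(v))}.$$

By P5, only finitely many exponent vectors occur, and each has finite support. By (3.2), the $P_i$ satisfy (3.1) with one constant $K$ for all large $i$. Lemma 1 gives an $\epsilon>0$ such that

$$\sum_\omega e^{\epsilon|\omega|}P_i(\omega)\le6\qquad\text{for all large }i. \tag{3.3}$$

*The limit.* By (3.2) we may pass to a subsequence along which $Z_{i,t}\to Z_t\in(0,\infty)$ for every $t$. Then $P_i(\omega)\to P(\omega):=Z^{f(\omega)}$ for every $\omega$. By Fatou's lemma, $P(\Omega_t)\le Q(t)$ and $P$ satisfies (3.3).

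We claim that $P_i\to P$ in $\ell^1$ on the objects of height at most $h$, for each $h$. This is clear for terminals. Assume it for $h$. On the objects of type $t$ and height at most $h+1$,

$$P_i(l(\alpha^*))=\mathbf 1\{l(\alpha^*)\in\Omega^i\}\,Z_{i,t}\,P_i^*(\alpha^*).$$

The strings have length at most $m$, so the right side converges in $\ell^1$. The error on $\Omega_t$ is at most $2Q(t)$, so we may sum over $t$ by dominated convergence. This proves the claim.

With (3.3), it follows that $P_i\to P$ in $\ell^1(\Omega)$. Hence $P(\Omega_t)=Q(t)$ for all $t$, and $P$ is compositional.

Finally, any compositional distribution has the form $Z^{f(\omega)}$, and so satisfies (3.1) by P5. Lemma 1 gives its exponential moment. □

**Example 1.** Take a finite context-free grammar in which every nonterminal has a production into terminals only. In each production, attach a vector $y_i$ and an element $g_i\in\Gamma$ to the $i$th nonterminal on the right. Draw the corresponding daughter $\alpha_i$ as $y_i+g_ix_{\alpha_i}$. Allow a composition only if its drawing satisfies P2, and let its attribute be the production used.

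Replacing a subtree by a terminal production with the same label creates no overlap and changes no other type. So the system is prunable and planar. Theorem 1 gives a compositional distribution for all positive probabilities on the productions that occur, however supercritical. Any further restriction inherited by subtrees and pruned trees may also be imposed.

For instance, take

$$S\to t_0\mid t_1S\mid t_2S\mid SS.$$

Place each daughter at unit distance in direction $\pm60^\circ$ and turn it through the same angle, using the two signs for the two unary productions and for the two daughters of $SS$. The skeleton nodes are then centres of cells of the triangular tiling, and P2 says that no triangle is used twice. This is the growth rule of [7] for equilateral triangles. When overlap is allowed, junctions must be no more probable than ends. When it is forbidden, there is no restriction. As always in (2.1), the prescribed probabilities are those of the production at the root. □

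The next three examples show that non-overlap, pruning and the restriction on dimension cannot be dropped.

**Example 2.** Without P2, Example 1 includes the unconstrained grammar $S\to SS\mid t$. It has no compositional distribution when the first production has probability greater than $1/2$ [5, Example 2]. □

**Example 3.** Let $T=\{a,b,c\}$, with one nonterminal type $S$. The nonterminal objects are $S(c)$, together with $S(\alpha,a)$ and $S(\alpha,b)$ for a nonterminal object $\alpha$, provided that the result has at least as many leaves $a$ as leaves $b$. Skeletons are paths. Drawn along a line, they satisfy P1–P3.

Take $Q(a)=1/10$, $Q(b)=2/5$, $Q(c)=q$ and $Q(S)=1/2-q$. Decomposing a nonnegative walk at its last visit to each level turns the equation for $Z=Z_S$ into

$$\frac12-q=\frac{qZE}{1-ZE/10},\qquad E=\sum_{n\ge0}\frac1{n+1}\binom{2n}{n}\Big(\frac{Z^2}{25}\Big)^n.$$

Convergence requires $Z\le5/2$, and then $E\le2$. The right side is thus at most $10q$, and there is no solution for $q<1/22$. □

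**Example 4.** Take one terminal $t$ and one nonterminal type $S$ with $2d$ daughters, one for each unit step in $\mathbb Z^d$. A daughter $t$ means that the step is not taken. Require skeleton nodes to occupy distinct sites. Then P1–P5 hold with $\mathbb R^d$ in place of $\mathbb R^2$, and the nonterminal objects are the lattice trees containing the origin.

Let $a_n$ count those with $n$ sites, and let $g(z)=\sum a_nz^{n-1}$ have radius of convergence $z_c\le1$. With $q=Q(t)$ and $z=q^{2d-1}Z_S$, the equation is

$$1-q=q\,z\,g(z).$$

For $d=17$, Fitzner and van der Hofstad [8, Theorem 1.2] prove $g(z_c)<3$. So there is no solution for $q<1/4$. For $d=2$, Theorem 1 gives a solution for every $q$, and in particular $g(z_c)=\infty$. □

## 4 Continuous Attributes

In vision, the shapes of parts and the angles between them vary continuously. We now treat the analogue of (2.1) for such systems, describing each object in the frame of its root.

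**Definition 6.** Let *parts* range over a standard Borel space. A part $l$ has an arity $k=k(l)\in\{0,\dots,m\}$ and ports $y_1(l),\dots,y_k(l)\in\mathbb R^2$ of norm at most $D$, all Borel in $l$. One part $\circ$ of arity $0$ is called the *cap*. A *type* is a part together with an angle at each port, $t=(l,\theta_1,\dots,\theta_k)$. A tree $t(\alpha_1\cdots\alpha_k)$ is drawn by putting its root at the origin, rotating the drawing of $\alpha_i$ through $\theta_i$, and translating it by $y_i(l)$.

A *jointed system* is a Borel set $\Omega$ of such finite trees with the following properties.

- **J1.** Distinct nodes of a member of $\Omega$ are drawn at least $1$ apart.
- **J2.** $\Omega$ is closed under subtrees, and contains $t(\circ\cdots\circ)$ for every type $t$.
- **J3.** A member of $\Omega$ stays in $\Omega$ when a proper subtree is replaced by the cap and the angle at that port is given any value.

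For example, give each part an open body, depending measurably on the part, that contains the open disc of diameter $1$ about its origin. Let the cap be that disc, and assume that caps fit at all the ports of any part simultaneously. Then the assemblies with pairwise disjoint bodies form a jointed system.

Below, $d\theta$ denotes normalized Lebesgue measure on angles.

**Theorem 2.** *Let $\Omega$ be a jointed system, and let $Q(dt)=Q_0(dl)\,q(l,\theta)\,d\theta$ be a probability on types. Suppose that $Q(\circ)>0$ and that, for some constant $C$,*

$$q(l,\theta)\le C\int q(l,\theta)\,d\theta_i\qquad\text{for all }l,\ \theta\text{ and }i\le k(l). \tag{4.1}$$

*Then there is a probability $P$ on $\Omega$, with an exponential tail for $|\omega|$, such that*

$$P(dt,d\alpha^*)=Q(dt)\,\frac{\mathbf 1\{t(\alpha^*)\in\Omega\}\,P^{k}(d\alpha^*)}{P^{k}\{\beta^*:t(\beta^*)\in\Omega\}}, \tag{4.2}$$

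*where $k$ is the arity of $t$ and the fraction is $1$ when $k=0$.*

Condition (4.1) holds, for example, if the angles are independent given the part and have densities bounded by $C$.

**Proof.** *Truncation.* Let $\nu$ be the measure on trees that, for each ordered shape, is the product over the nodes of $Q$ restricted to types of the appropriate arity. Put $\kappa=Q(\circ)^{-m}$ and

$$\mathcal K=\{Z\in L^2(Q):\ 0\le Z\le\kappa,\ Z=1\text{ on types of arity }0\}.$$

This set is convex, and it is compact and metrizable in the weak topology. For $R>m$, let $\Omega^R=\{\omega\in\Omega:|\omega|\le R\}$. Writing $t_v$ for the type at node $v$, define

$$P_{Z,R}(d\omega)=\mathbf 1_{\Omega^R}(\omega)\prod_vZ(t_v)\,\nu(d\omega),\qquad S_R(t;Z)=P_{Z,R}^{k}\{\alpha^*:t(\alpha^*)\in\Omega^R\}.$$

By J2, $S_R\ge1/\kappa$, and $S_R=1$ for arity $0$. So $Z\mapsto1/S_R(\cdot\,;Z)$ maps $\mathcal K$ into itself.

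If $Z_i\to Z$ weakly in $\mathcal K$, then for each $j$,

$$Z_i^{\otimes j}\to Z^{\otimes j}\quad\text{weakly in }L^2(Q^j), \tag{4.3}$$

because the sequence is bounded and converges against product functions. Hence $S_R(t;Z_i)\to S_R(t;Z)$ for every $t$, and the map is continuous by bounded convergence. The Schauder–Tychonoff theorem gives a fixed point $Z_R$. We take the version that equals $1/S_R(t;Z_R)$ for every $t$.

Under $P_R:=P_{Z_R,R}$, the root type has law $Z_RS_R\,Q=Q$. Thus $P_R$ is a probability, so $S_R\le1$ and $1\le Z_R\le\kappa$.

*A uniform tail bound.* Let $\mu_R$ be the law of the drawing of a sample from $P_R$ after an independent uniform rotation. We verify (2.2). Fix a shape and an inner node $v$, attached to port $i$ of its mother $u$. Let $\omega^v$ be $\omega$ with a cap at $v$. By J2 and J3, in the coordinates $(\omega^v,\omega(v))$,

$$P_R(d\omega)\le Q(\circ)^{-1}P_R(d\omega^v)\,P_R(d\omega(v)).$$

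Let $\theta_i$ be the angle at that port. Neither the drawing of $\omega^v$ nor its membership of $\Omega^R$ depends on $\theta_i$. The only factor of $P_R(d\omega^v)$ that does is

$$Z_R(t_u)q(t_u)\ \le\ \kappa C\int Z_R(t_u)q(t_u)\,d\theta_i,$$

where we used (4.1) and $1\le Z_R\le\kappa$. Insert this bound and integrate over $\theta_i$. This gives the severed piece an independent uniform rotation. Summing over shapes and nodes yields (2.2) with $K=\kappa C/Q(\circ)$. By Proposition 1,

$$\int e^{\delta(|\omega|-1)}\,dP_R\le2, \tag{4.4}$$

with $\delta>0$ independent of $R$.

*The limit.* Take a subsequence along which $Z_R\to Z$ weakly, and put $P=\mathbf 1_\Omega\prod_vZ(t_v)\,\nu$. By (4.3), $P_R^k\to P^k$ on every Borel set of tuples of bounded size. In particular $P$ satisfies (4.4). The uniform tail bound then gives, for every $t$,

$$S_R(t;Z_R)\to S(t):=P^k\{\beta^*:t(\beta^*)\in\Omega\}.$$

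So $Z_R\to1/S$ pointwise and boundedly, and $Z=1/S$ almost everywhere. This is (4.2). Integrating (4.2) shows that $P$ has mass $1$. □

## 5 The Gibbs Form

Return to a prunable planar system, and assume that $\mathcal T$ is finite. Compositional distributions are Gibbs distributions for the type counts [5, §3.5]. Define

$$\psi(\lambda)=\log\sum_{\omega\in\Omega}e^{\lambda\cdot f(\omega)},\qquad\Lambda=\{\lambda\in\mathbb R^{\mathcal T}:\psi(\lambda)<\infty\},$$

and let $P_\lambda(\omega)=e^{\lambda\cdot f(\omega)-\psi(\lambda)}$ for $\lambda\in\Lambda$.

**Proposition 2.** *For a prunable planar system with finitely many types, $\Lambda$ is non-empty and open. Every point in the relative interior of the convex hull of $f(\Omega)$ is the mean of $f$ under exactly one of the distributions $P_\lambda$. If the type of a node determines its arity, every $P_\lambda$ is compositional for its own distribution of root types.*

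**Proof.** Theorem 1 shows that $\Lambda$ is non-empty. For $\lambda\in\Lambda$, the weights $e^{\lambda\cdot f}$ satisfy (3.1) by P5. Since $\sum_tf(t;\omega)=|\omega|$, Lemma 1 shows that $\Lambda$ contains a neighbourhood of $\lambda$.

A minimal exponential family with open natural parameter space has a mean map that is a bijection onto the interior of its convex support [3, Theorem 3.6]. Applying this in the affine hull of $f(\Omega)$ gives the second assertion.

If type $t$ has arity $k$, then $P_\lambda(l(\alpha^*))=e^{\lambda_t+(k-1)\psi(\lambda)}P_\lambda^*(\alpha^*)$ on $\Omega_t$. This is (2.1) with $Q(t)=P_\lambda(\Omega_t)$. □

Suppose that the average count vector of a sample of parsed objects lies in this relative interior. Then a maximum likelihood distribution exists in the Gibbs family and reproduces those counts. This is a counterpart, for context-sensitive planar systems, of the theorem of Chi and Geman [6] that estimated context-free grammars are proper.

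## Appendix

Here we prove Proposition 1. Throughout, $A=121D^2$, $\eta=1/(8A)$, and $h$ is a positive integer.

**Definition 7.**

1. A path in a figure is *descending* if each vertex after the first is a daughter of the preceding one. The *height* $H(\tau)$ is the largest number of edges in such a path.
2. $p_h(\tau)$ is the largest number of vertex-disjoint descending paths in $\tau$ with $2h+1$ vertices each.
3. A figure $\alpha$ *fits* a figure $\beta$ at a vertex $v\in\beta$ if, for every non-root vertex $a$ of $\alpha$, the point $v+a$ is at distance at least $1$ from all vertices of $\beta$. Let $J(\beta,\alpha)$ be the number of such $v$.

Note that $\tau_v$ always fits $\tau^v$ at $v$.

A single figure may fit at nearly every vertex of $\beta$. The first lemma gives a better bound on average over the nested figures along a path.

**Lemma 2.** *For every figure $\beta$,*

$$n(\beta)\le Ah^2\,(p_h(\beta)+1). \tag{A.1}$$

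*If $u_1,\dots,u_h$ is a descending path in any figure $\tau$, then*

$$\sum_{j=1}^hJ(\beta,\tau_{u_j})\le Ah^2\,(p_h(\beta)+1). \tag{A.2}$$

**Proof.** Choose $p_h(\beta)$ disjoint descending paths with $2h+1$ vertices each. Call their top vertices, and the root of $\beta$, *centres*. If a vertex $y$ is at least $2h$ edges from the root, then by maximality the path from its $2h$th ancestor to $y$ meets a chosen path. So every vertex is within $4h$ edges of a centre, and hence within Euclidean distance $4Dh$ of it.

By comparing areas, a disc of radius $5Dh$ contains at most $(10Dh+1)^2\le Ah^2$ points at mutual distances at least $1$. This gives (A.1).

To each pair $(j,v)$ such that $\tau_{u_j}$ fits $\beta$ at $v$, assign the point

$$e(j,v)=v+u_h-u_j.$$

It is within $Dh$ of $v$, hence within $5Dh$ of a centre. For two distinct pairs with $j\le j'$,

$$e(j,v)-e(j',v')=\big(v+(u_{j'}-u_j)\big)-v'.$$

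If $j=j'$, this is a difference of distinct vertices of $\beta$, so its norm is at least $1$. If $j<j'$, then $u_{j'}-u_j$ is a non-root vertex of $\tau_{u_j}$. The norm is again at least $1$, because $\tau_{u_j}$ fits at $v$. The same area bound now gives (A.2). □

The next lemma is the finite-size criterion. The plane enters through (A.2): its factor $h^2$ is offset once by averaging along a path, and once more by the $h$ choices of where to cut.

**Lemma 3.** *Let $\mu$ be $1$-submultiplicative, supported on figures of bounded size, and of mass at most $F$. If $\mu\{H\ge h\}\le\eta$, then*

$$\int n\,d\mu\le2Ah^2F,\qquad\text{and}\qquad\mu\{H\ge3rh\}\le F/r\quad\text{for every integer }r\ge1. \tag{A.3}$$

**Proof.** Let $F_0$ be the mass of $\mu$, which we may assume positive. Put

$$U=\int(p_h+1)\,d\mu<\infty,\qquad\phi(\alpha)=\int J(\beta,\alpha)\,\mu(d\beta).$$

Call $\alpha$ *admissible* if $H(\alpha)\ge h$ and $\phi(\alpha)\le2AhU$.

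Let $u_0,\dots,u_{2h}$ be a descending path in a figure $\tau$. The vertices $u_1,\dots,u_h$ are inner, and their subtrees have height at least $h$. Integrating (A.2) over $\beta$ gives

$$\sum_{j=1}^h\phi(\tau_{u_j})\le Ah^2U.$$

So at least $h/2$ of these subtrees are admissible. Consequently $\tau$ has at least $hp_h(\tau)/2$ inner vertices $v$ with $\tau_v$ admissible.

Apply (2.2) with $G(\beta,v,\alpha)$ the indicator that $\alpha$ is admissible and fits $\beta$ at $v$. We get

$$\frac h2\,(U-F_0)\ \le\int_{\alpha\text{ admissible}}\phi(\alpha)\,\mu(d\alpha)\ \le\ 2AhU\eta\ =\ \frac{hU}4.$$

Hence $U\le2F_0$. With (A.1), this gives the first inequality in (A.3). It also gives $\int p_h\,d\mu\le F_0$. Since $H(\tau)\ge3rh$ implies $p_h(\tau)\ge r$, the second inequality follows. □

We shall use two operations on measures. Both pieces of a cut figure are no larger than the whole, and

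$$n(\tau)-1=(n(\tau^v)-1)+(n(\tau_v)-1).$$

Therefore (2.2) is preserved when $\mu$ is restricted to $\{n\le R\}$. On figures of bounded size, it is also preserved when $\mu$ is replaced by

$$\mu_s(d\tau)=s^{\,n(\tau)-1}\mu(d\tau),\qquad s\ge0,$$

with $0^0=1$. In both cases one absorbs the extra factors into $G$.

**Lemma 4.** *Let $\mu$ be $1$-submultiplicative, supported on figures of bounded size, and of mass at most $F$, where $F>0$. With $r=\lceil16AF\rceil$,*

$$\int n\,d\mu\ \le\ \Psi(F):=2AF(3r)^{2r}.$$

**Proof.** Put $h_i=(3r)^i$. Let $s_i$ be the largest $s\in[0,1]$ with $\mu_s\{H\ge h_i\}\le\eta$. It exists because this mass is continuous in $s$ and vanishes at $s=0$. Also $s_0\le s_1\le\cdots$.

Suppose that $s_r<1$. By continuity, $\mu_{s_i}\{H\ge h_i\}=\eta$ for $0\le i\le r$. On the other hand, Lemma 3 applied to $\mu_{s_i}$ gives

$$\mu_{s_i}\{H\ge h_{i+1}\}\le F/r\le\eta/2.$$

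So for $i<r$, the nonnegative measure $\mu_{s_{i+1}}-\mu_{s_i}$ has mass at least $\eta/2$. The mass of $\mu_{s_r}$ is then at least $\eta+r\eta/2>F$, which contradicts $\mu_{s_r}\le\mu$.

Thus $s_r=1$, and Lemma 3 applies to $\mu$ with $h=h_r$. □

**Proof of Proposition 1.** The measure $K\mu$ is $1$-submultiplicative and has mass at most $F=KM$. Fix $R$ and put

$$y(x)=K\int_{n\le R}e^{x(n-1)}\,d\mu,\qquad x\ge0.$$

This function is smooth and nondecreasing, with $y(0)\le F$. For each $x$ it is the mass of a $1$-submultiplicative measure on figures of bounded size. By Lemma 4, $y'(x)\le\Psi(2F)$ whenever $y(x)\le2F$. Hence $y(x)\le2F$ for all

$$x\le F/\Psi(2F)=\delta.$$

Divide by $K$ and let $R\to\infty$. □

**Remark 2.** The proof uses no planar topology. Suppose that figures lie in $\mathbb R^3$, with the third coordinates of any two vertices differing by at most $D$. In Lemma 2, replace each disc by a cylinder of radius $5Dh$ with third coordinate in $[-2D,2D]$. Such a cylinder holds at most $6(5Dh+\frac12)^2(4D+1)\le1000D^3h^2$ points at mutual distances at least $1$. The rest of the argument is unchanged with $A=1000D^3$. So Theorem 1 also holds for drawings of this kind, with $\Gamma$ acting on the first two coordinates. This allows parts to occlude one another in a bounded number of depth layers.
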